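\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm,algorithm,algorithmic,fullpage}
\newtheorem{Theorem}{Theorem}
\newtheorem{Lemma}{Lemma}
\newtheorem{Corollary}{Corollary}
\newtheorem{Assumption}{Assumption}
\theoremstyle{definition}
\newtheorem{Remark}{Remark}
\newcommand{\EE}{\mathbb{E}}
\newcommand{\RR}{\mathbb{R}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\en}[1]{\|#1\|_{\EE}}
\newcommand{\gap}{\mathrm{Gap}}
\allowdisplaybreaks

\title{Gradient Tracking with Multiple Local Subgradient Steps:\\
Optimal Rates for Decentralized Non-Smooth Non-Convex Learning}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Local updates are a common way to save communication in decentralized learning. Ge and Chang proved that gradient tracking with $E$ local steps in each of $T$ rounds converges at the rate $O(1/\sqrt{ET})$, for $E$ up to order $T^{1/3}$, when every local cost is smooth. For smooth costs the optimal rate is known, and mini-batching nearly attains it. In this paper, each agent may also hold a private, non-smooth, weakly convex cost, accessed through stochastic subgradients. We propose a tracking algorithm that keeps the rate $O(1/\sqrt{ET})$ for $E$ up to order $T^{1/3}$. It needs $O(\epsilon^{-3})$ rounds to reach an $\epsilon$-stationary point, whereas the best earlier guarantees known to us need $O(\epsilon^{-4})$. We then prove a lower bound for all randomized algorithms. On paths, rings, grids and complete graphs, it matches our rate in every problem parameter up to a constant factor. It shows that the exponent $1/3$ cannot be increased, and that methods without sequential local steps need $\Omega(\epsilon^{-4})$ rounds for every batch size.
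\end{abstract}

\section{Introduction}

Many learning tasks are shared among agents that hold private data and talk only to their neighbors. With $N\ge2$ agents, we write such a task as
\begin{equation}\label{prob}
\min_{y\in\RR^p}\ F(y)=\frac1N\sum_{n=1}^N f_n(y),\qquad f_n=s_n+h_n .
\end{equation}
Here $s_n$ is smooth and possibly non-convex. The term $h_n$ is Lipschitz and weakly convex, but need not be differentiable. Examples are hinge and absolute losses of smooth Lipschitz models, exact penalties for private convex constraints, and weakly convex sparsity penalties. Both parts may differ arbitrarily between agents, and only stochastic (sub)gradients are available. Since communication is costly, each agent makes $E$ oracle calls in each of $T$ communication rounds.

\subsection{Literature Review}

For $h_n=0$, Ge and Chang \cite{GC} introduced the local stochastic gradient tracking (LSGT) algorithm. Their main theorem gives a squared gradient norm of $O(1/\sqrt{NET})$ when $T$ is large and $E\le (T/N^5)^{1/3}$. K-GT \cite{KGT}, LED \cite{LED} and LMT \cite{LMT} admit larger $E$. The mini-batch methods DeTAG \cite{LDS} and MG-DSGD \cite{Yuan} match the lower bounds of \cite{Arj,LDS,Yuan} up to logarithms. So for smooth costs, no polynomial dimension-free gain remains, and local steps are known to beat mini-batching under further conditions such as Hessian similarity \cite{WLS,Tov}. Recent work on variance reduction \cite{DXT}, heavy tails \cite{WLL} and limited bandwidth \cite{Tyu} also assumes smoothness.

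Less is known when $h_n\ne0$. A convex term that is common to all agents and has a proximal oracle can be handled at the smooth rate \cite{ProxGT}. For private weakly convex terms, the distributed subgradient method \cite{CGS} and the server-based FedProx \cite{YL} have guarantees of $O(\epsilon^{-4})$ rounds. This equals the iteration count of the centralized subgradient method \cite{DD}. General Lipschitz costs are studied in \cite{SS}, under a different notion of stationarity.

Two lines of work are closest to ours in technique. For \emph{convex} non-smooth costs, local subgradient steps inside a primal-dual method give optimal communication \cite{LLZ,Sca18}. For \emph{centralized} weakly convex compositions with exact proximal oracles, smoothing gives $\tilde O(\epsilon^{-3})$ iterations \cite{DP}.

\begin{table}[t]
\centering\small
\caption{Comparison of guarantees for stationarity $\epsilon$. Only powers of $\epsilon$ are shown.}
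\label{tab}
\begin{tabular}{llcc}
\hline
Algorithm & non-smooth terms & calls per agent & rounds\\
\hline
LSGT \cite{GC} & none & $\epsilon^{-4}$ & $\epsilon^{-3}$\\
K-GT, LED, LMT \cite{KGT,LED,LMT} & none & $\epsilon^{-4}$ & $\epsilon^{-2}$\\
ProxGT \cite{ProxGT} & common, convex, proximal & $\epsilon^{-4}$ & $\epsilon^{-2}$\\
Distributed subgradient \cite{CGS} & private, weakly convex & $\epsilon^{-4}$ & $\epsilon^{-4}$\\
\hline
ALST (Theorem \ref{thm:up}) & private, weakly convex & $\epsilon^{-4}$ & $\epsilon^{-3}$\\
Lower bound (Theorem \ref{thm:low}) & private, weakly convex & $\epsilon^{-4}$ & $\epsilon^{-3}$\\
\hline
\end{tabular}
\end{table}

\subsection{Contribution}

We improve the main theorem of \cite{GC} by weakening its smoothness assumption and finding the optimal rate on the larger class. Let $L$ be the smoothness constant of $s_n$, $G$ the Lipschitz constant of $h_n$, and $\rho$ the weak convexity constant. Let $\Delta$ be the initial gap and $\sigma^2$ the gradient variance. Let $\tau$ be the number of rounds needed to average over the network. Our \emph{anchored local subgradient tracking (ALST)} algorithm has the rate
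\begin{equation}\label{rate}
\mathcal R(\tau)=\sqrt{\frac{\rho\Delta\sigma^2}{NET}}+\frac{\tau\sqrt{L\rho}\,\Delta}{T}
+\sqrt{\frac{\rho\Delta G^2}{ET}}+\Big(\frac{\tau\rho\Delta G}{T}\Big)^{2/3}
\end{equation}
for all $N$, $E$ and $T$. The setting of \cite{GC} is $G=0$, $\rho=L$. There, \eqref{rate} is the known optimal rate, which we do not claim as new.

The second contribution is a lower bound showing that all four terms are necessary, even for randomized algorithms with messages of unlimited size. To our knowledge, the rate \eqref{rate} for $G>0$ and its optimality over networks are new; see Table \ref{tab}. The lower bound uses a high dimension. When the dimension is fixed, we also extend the linear speedup in $N$ to the non-smooth part.

{\bf Synopsis:} Section \ref{sec:model} gives the model, and Section \ref{sec:alg} gives the algorithm and both main theorems. Their proofs occupy Sections \ref{sec:up} and \ref{sec:low}. Section \ref{sec:ext} treats fixed dimension, and Section \ref{sec:con} concludes.

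{\bf Notation:} A matrix $Y\in\RR^{N\times p}$ has rows $y_n$, row average $\bar y$, and disagreement $Y^\perp=Y-\one\bar y^\top$. For such matrices, $\ip{Y}{Y'}=\frac1N\sum_n\ip{y_n}{y'_n}$ and $\|Y\|^2=\ip YY=\|\bar y\|^2+\|Y^\perp\|^2$. We write $\en Y=(\EE\|Y\|^2)^{1/2}$ and $t_+=\max\{t,0\}$. Mixing matrices and Jacobians carry the operator norm. The letters $C,c$ denote positive absolute constants that may change between lines.

\section{Network Model and Assumptions}\label{sec:model}

\subsection{Network Model}

In one round, each agent makes up to $E$ oracle calls in sequence and then exchanges messages with its neighbors. The network assumptions are those of \cite{GC}.

\begin{Assumption}\label{a1}
The graph is undirected and connected.
\end{Assumption}
\begin{Assumption}\label{a2}
The mixing matrix $W$ is supported on the graph, is doubly stochastic, and satisfies $\lambda_w=\|W-\frac1N\one\one^\top\|<1$.
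\end{Assumption}

ALST communicates through a symmetric matrix $P$ that can be applied in $\tau$ rounds and satisfies
\begin{equation}\label{P}
P\one=\one,\qquad \theta:=\|P-\tfrac1N\one\one^\top\|\le (NT)^{-2}.
\end{equation}
There are two standard choices \cite{Sca17}.

$\bullet$ \emph{Gossip.} Let $P=\mathsf T_\tau\big((W+W^\top)/(2\lambda_w)\big)/\mathsf T_\tau(1/\lambda_w)$, where $\mathsf T_\tau$ is the Chebyshev polynomial; if $\lambda_w=0$, let $P=W$. Then $\theta\le2(1+\sqrt{1-\lambda_w})^{-\tau}$, so $\tau=O(\log(NT)/\sqrt{1-\lambda_w})$ suffices.

$\bullet$ \emph{Spanning tree.} Summing towards a root and broadcasting gives $\theta=0$, with $\tau$ at most twice the diameter.

\subsection{Problem Assumptions}

A function $h$ is \emph{$\rho$-weakly convex} if $h+\frac\rho2\|\cdot\|^2$ is convex. Its subdifferential $\partial h(y)$ is that of this convex function, shifted by $-\rho y$. Fix $0<\rho\le L$, $\Delta>0$, $G,\sigma\ge0$ and a common initial point $y^0$.

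\begin{Assumption}\label{a3}
$F(y^0)-\inf F\le\Delta$.
\end{Assumption}
\begin{Assumption}\label{a4}
Each $\nabla s_n$ is $L$-Lipschitz, and $s=\frac1N\sum_ns_n$ is $\rho$-weakly convex. Each $h_n$ is $G$-Lipschitz and $\rho$-weakly convex.
\end{Assumption}
\begin{Assumption}\label{a5}
A call by agent $n$ at $y$ uses fresh independent randomness and returns $(g_n,d_n)$ with
\[
\EE g_n=\nabla s_n(y),\quad \EE\|g_n-\nabla s_n(y)\|^2\le\sigma^2,\qquad
\EE d_n\in\partial h_n(y),\quad \EE\|d_n\|^2\le G^2 .
\]
\end{Assumption}

Every $L$-smooth function is $L$-weakly convex. Hence $h_n=0$ and $\rho=L$ give exactly the assumptions of \cite{GC}, with the batch size absorbed into $\sigma^2$. Heterogeneity of the $s_n$ enters only at the initial point, through $\zeta^2=\frac1N\sum_n\|\nabla s_n(y^0)-\nabla s(y^0)\|^2$.

As usual \cite{DD}, we measure stationarity through the Moreau envelope
\[
F_\rho(x)=\min_y\{F(y)+2\rho\|y-x\|^2\}.
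\]
Since $F$ is $2\rho$-weakly convex, the minimizer $\hat x$ is unique and is $2$-Lipschitz in $x$. Moreover,
\begin{equation}\label{moreau}
\nabla F_\rho(x)=4\rho(x-\hat x)\in\partial F(\hat x),
\end{equation}
so $\nabla F_\rho$ is $12\rho$-Lipschitz. For local variables $X$, define
\[
\gap(X)=\frac1N\sum_{n=1}^N\|\nabla F_\rho(x_n)\|^2+\rho^2\|X^\perp\|^2 .
\]
If $F$ is $\rho$-smooth, then \eqref{moreau} gives
\begin{equation}\label{equiv}
\|\nabla F(x)-\nabla F_\rho(x)\|\le\tfrac14\|\nabla F_\rho(x)\|.
\end{equation}
Thus, in the setting of \cite{GC}, the quantity $\|\frac1N\sum_n\nabla f_n(x_n)\|^2$ bounded there is at most $C\,\gap(X)$.

\section{Proposed ALST Algorithm}\label{sec:alg}

\subsection{Review of the LSGT Method}

In LSGT, an agent follows its current stochastic gradient plus a correction. The correction is the tracked network gradient minus the agent's own gradient from the start of the round. For a small stepsize $\gamma$ and initial tracking error $\phi_v^0$, Theorem 1 of \cite{GC} gives the bound
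\[
O\Big(\frac{\Delta}{\gamma ET}+\frac{L\gamma\sigma^2}{N}
+\frac{E^2L^2\gamma^2}{(1-\lambda_w^2)^4}\Big(N\sigma^2+\frac{\phi_v^0}{T}\Big)\Big).
\]
That analysis uses the fact that an old gradient stays accurate nearby. A subgradient of $h_n$, however, can jump by order $G$ over an arbitrarily short step. We therefore track only the smooth gradients, and learn the correction for $h_n$ as a Lagrange multiplier.

\subsection{Proposed ALST Algorithm}

ALST runs in epochs. Each epoch approximately minimizes $F(y)+2\rho\|\one y^\top-X\|^2$ for a matrix of anchors $X$, whose rows need not agree. Set
\begin{equation}\label{par1}
B=\tau E,\quad I=\frac{T}{4\tau},\quad v=\frac{\sigma^2}N+G^2,\quad
K=\Big\lceil\max\Big\{C_0\sqrt{\frac L\rho},\ \Big(\frac{G^2I}{\rho\Delta}\Big)^{1/3},\ \Big(\frac{vI}{\rho\Delta B}\Big)^{1/2}\Big\}\Big\rceil,
\end{equation}
where $C_0$ is a sufficiently large absolute constant, and set
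\[
J=\lfloor I/K\rfloor,\qquad \beta=\rho K^2/32,\qquad \alpha=\rho/512,\qquad A_k=k(k+1)/2 .
\]

The routine $\mathrm{Local}_n(w_0,\chi,x,b)$ takes a starting point, a correction, an anchor and a weight. For $q=1,\dots,B$, it draws a stochastic subgradient $d^q$ of $h_n$ at $w_{q-1}$ and sets
\begin{equation}\label{local}
w_q=w_{q-1}-\frac{d^q+\chi+3\rho(w_{q-1}-x)+b(w_{q-1}-w_0)}{b(B+1)+2\rho}.
\end{equation}
It returns $(u,w_B)$, where $u$ is the average of $w_1,\dots,w_B$ with weights proportional to $(1+1/B)^{q-1}$.

\begin{algorithm}[t]
\caption{Proposed ALST algorithm for solving \eqref{prob}}\label{alg}
\begin{algorithmic}[1]
\STATE {\bf Initialize:} $X^0=\one(y^0)^\top$ and $V_0=\mathbf g_0=0$. If $J=0$, return $X^{\rm out}=X^0$.
\FOR{epoch $j=0,\dots,J-1$}
\STATE Set $X=Y_0=\tilde U_0=X^j$ and $\Lambda_0=0$.
\FOR{$k=1,\dots,K$}
\STATE $Z_k=(A_{k-1}\tilde U_{k-1}+kY_{k-1})/A_k$.
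\STATE \emph{Sample:} row $n$ of $\mathbf g_k$ is the mean of $B$ stochastic gradients of $s_n$ at $(PZ_k)_n$.
\STATE \emph{Track:} $V_k=P(V_{k-1}+\mathbf g_k-\mathbf g_{k-1})$.
\STATE $\tilde\Lambda_k=\Lambda_{k-1}+\alpha k(Y_{k-1}-PY_{k-1})$ and $\chi_k=V_k+\rho(Z_k-X)+\tilde\Lambda_k$.
\STATE \emph{Local steps:} $(u_{k,n},y_{k,n})=\mathrm{Local}_n(y_{k-1,n},\chi_{k,n},x_n,\beta/k)$ for all $n$.
\STATE \emph{Mix:} compute $PU_k$ and $PY_k$.
\STATE $\Lambda_k=\Lambda_{k-1}+\alpha k(U_k-PU_k)$ and $\tilde U_k=(A_{k-1}\tilde U_{k-1}+kU_k)/A_k$.
\ENDFOR
\STATE Set $X^{j+1}=\tilde U_K$ and $(V_0,\mathbf g_0)\leftarrow(V_K,\mathbf g_K)$.
\ENDFOR
\STATE Return $X^{\rm out}=X^j$ for a common, uniformly random $j\in\{0,\dots,J-1\}$.
\end{algorithmic}
\end{algorithm}

The full method is Algorithm \ref{alg}. Each of its four named steps takes $\tau$ rounds. The products $PZ_k$ and $PY_0$ follow by linearity from products already known. Hence ALST uses $4\tau KJ\le T$ rounds. Like LSGT, it makes at most $E$ calls per agent and sends at most two vectors to each neighbor in a round.

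\begin{Remark}[Comparison with earlier methods]
The outer loop follows the proximally guided method of \cite{DG}. The inner loop is an accelerated primal-dual scheme in the style of \cite{CLO}. The routine \eqref{local} is a version of sliding \cite{Lan,LLZ}, and tracking with repeated gossip comes from \cite{LDS}. The sampling bound of \cite{LLZ} does not decrease with the number of agents. ALST averages the smooth noise before the local steps begin, which preserves the factor $1/N$.
\end{Remark}

\subsection{Convergence Rate Analysis}

\begin{Theorem}\label{thm:up}
Let Assumptions \ref{a1} to \ref{a5} hold, and let $P$ satisfy \eqref{P}. For all $E,T\ge1$, Algorithm \ref{alg} satisfies
\[
\EE\,\gap(X^{\rm out})\le C\min\{\rho\Delta,\ \mathcal R(\tau)\}+C\theta^2\zeta^2 .
\]
\end{Theorem}

The proof is in Section \ref{sec:up}. The last term is $O(\zeta^2/(NT)^4)$ with gossip and zero with a tree. Comparing the terms of \eqref{rate} gives the counterpart of Corollary 1 in \cite{GC}.

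\begin{Corollary}\label{cor}
Suppose that
\[
E\le\Big(\frac{\sigma^2}N+G^2\Big)\min\Big\{\frac{T^{1/3}}{(\rho\Delta)^{1/3}(\tau G)^{4/3}},\ \frac{T}{\tau^2L\Delta}\Big\},
\]
where the first entry is infinite if $G=0$. Then
\[
\EE\,\gap(X^{\rm out})\le C\sqrt{\frac{\rho\Delta(\sigma^2/N+G^2)}{ET}}+C\theta^2\zeta^2 .
\]
\end{Corollary}

The next theorem allows arbitrary query points, shared randomness and messages of any size. Call an algorithm a \emph{mini-batch algorithm} if each agent chooses all its query points of a round before seeing any answer of that round.

\begin{Theorem}\label{thm:low}
Suppose the graph has two sets of at least $N/4$ agents each, at distance $D\ge1$. For all values of $\rho,L,\Delta,G,\sigma,E,T$ there is a dimension $p$ with the following property. For every randomized $T$-round algorithm, some instance satisfying Assumptions \ref{a3} to \ref{a5} has
\[
\EE\,\gap(X^{\rm out})\ge c\min\{\rho\Delta,\ \mathcal R(D)\}.
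\]
For mini-batch algorithms, $\mathcal R(D)$ can be replaced by $\mathcal R(D)+\sqrt{\rho\Delta G^2/T}$.
\end{Theorem}

On paths, rings, grids of fixed dimension and complete graphs, $D$ is of the order of the diameter. Using a tree in Theorem \ref{thm:up}, the minimax number of rounds for $\EE\,\gap\le\epsilon^2\le c\rho\Delta$ on these graphs is
\[
\Theta\Big(\frac{\rho\Delta(\sigma^2/N+G^2)}{E\epsilon^4}+\frac{D\rho\Delta G}{\epsilon^3}+\frac{D\sqrt{L\rho}\,\Delta}{\epsilon^2}\Big).
\]

\begin{Remark}[Impact of local steps]
Fix $G>0$ and the other problem parameters. As $E$ grows, the optimal rate improves from $T^{-1/2}$ to $T^{-2/3}$, and it stops improving at $E\asymp T^{1/3}$. Mini-batch algorithms remain at $T^{-1/2}$. So sequential local steps give a polynomial gain without any similarity between agents.
\end{Remark}

\section{Proof of Theorem \ref{thm:up}}\label{sec:up}

\subsection{Key Lemmas}

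Assume for now that $J\ge1$. Then $C_0\sqrt{L/\rho}\le K\le T$, so \eqref{P} gives
\begin{equation}\label{small}
\theta\le\theta L/\rho\le C_0^{-2},\qquad \theta^2\le 1/(NK).
\end{equation}
Let $\hat x^j$ be the minimizer defining $F_\rho(\bar x^j)$, and let $\hat X^j=\one(\hat x^j)^\top$. Taking maxima over the iterates of epoch $j$, define
\begin{gather*}
r_j=\en{X^j-\hat X^j},\qquad r_j^+=\en{X^{j+1}-\hat X^j},\qquad e_j=\max_{k\ge1}\en{V_k^\perp},\\
R_j=\max\Big\{\max_{k\ge0}\en{Y_k-\hat X^j},\ \max_{k\ge1}\en{U_k-\hat X^j}\Big\},\qquad
\eta^2=\frac{G^2}{K^2}+\frac{v}{KB}.
\end{gather*}
These are finite, since the updates are affine in the oracle answers and the gradients grow at most linearly. The following lemmas are proved in Appendices \ref{app:local} to \ref{app:track}. Their constants do not depend on $C_0$.

\begin{Lemma}[Local Updates]\label{lem:local}
Let $b\ge2\rho$ and $H(w)=h_n(w)+\frac{3\rho}2\|w-x\|^2$. There is $\nu\in[1,2]$, depending only on $B$, such that for every fixed $y$ the output of $\mathrm{Local}_n(w_0,\chi,x,b)$ satisfies
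\[
\EE[H(u)-H(y)+\ip{\chi}{u-y}]\le\frac{\nu b}2\big(\|w_0-y\|^2-\EE\|w_B-y\|^2\big)-\frac b2\EE\|u-w_0\|^2+\frac{4G^2}{bB}.
\]
\end{Lemma}

\begin{Lemma}[Epoch Contraction]\label{lem:epoch}
For every epoch $j$,
\[
(r_j^+)^2\le\frac{r_j^2}4+C\,\frac{\eta^2+e_j^2}{\rho^2},\qquad
R_j^2\le Cr_j^2+C\,\frac{\eta^2+e_j^2}{\rho^2}.
\]
\end{Lemma}

\begin{Lemma}[Tracking Error]\label{lem:track}
With sums over $0\le j<J$,
\[
\sum_je_j^2\le C\theta^2\Big(\zeta^2+\frac{J\sigma^2}B+L^2\sum_jR_j^2\Big).
\]
\end{Lemma}

\subsection{Proof of Theorem \ref{thm:up}}

Let $\Phi_j=\min_y\{F(y)+2\rho\|\one y^\top-X^j\|^2\}$. The minimum is attained at $\hat x^j$. Using the same point in $\Phi_{j+1}$ gives
\[
\EE\Phi_{j+1}\le\EE\Phi_j+2\rho\big((r_j^+)^2-r_j^2\big).
\]
Since $\Phi_0\le F(y^0)$ and $\Phi_J\ge\inf F$, Lemma \ref{lem:epoch} yields
\begin{equation}\label{descent}
\frac34\rho^2\sum_jr_j^2\le\frac{\rho\Delta}2+CJ\eta^2+C\sum_je_j^2 .
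\end{equation}
Next, insert the bound on $R_j$ into Lemma \ref{lem:track}. By \eqref{small}, $\theta^2\sigma^2/B\le\eta^2$, and the terms $e_j^2$ on the right have coefficient at most $CC_0^{-4}$. For large $C_0$ they can be absorbed, leaving
\[
\sum_je_j^2\le C\Big(\theta^2\zeta^2+J\eta^2+C_0^{-4}\rho^2\sum_jr_j^2\Big).
\]
Substitute this into \eqref{descent}, and fix $C_0$ large enough to absorb the last sum. Then
\[
\frac{\rho^2}J\sum_jr_j^2\le C\Big(\frac{\rho\Delta}J+\eta^2+\theta^2\zeta^2\Big).
\]
By \eqref{moreau}, $\|\nabla F_\rho(x_n^j)\|\le4\rho\|\bar x^j-\hat x^j\|+12\rho\|x_n^j-\bar x^j\|$. Hence $\EE\,\gap(X^j)\le C\rho^2r_j^2$. Also $J\ge I/(2K)$, and \eqref{par1} gives $\eta^2\le2\rho\Delta K/I$. Therefore
\[
\EE\,\gap(X^{\rm out})\le C\rho\Delta K/I+C\theta^2\zeta^2\qquad\text{if }K\le I .
\]
If $K>I$, the output is $X^0$. Since $F(\hat x^0)+2\rho\|\hat x^0-y^0\|^2\le F(y^0)$, we have $\gap(X^0)\le8\rho\Delta$. In both cases the main term is $C\rho\Delta\min\{1,K/I\}$. Finally, \eqref{par1} and $BI=ET/4$ give $\rho\Delta K/I\le C\mathcal R(\tau)$. \hfill$\blacksquare$

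\section{Proof of Theorem \ref{thm:low}}\label{sec:low}

We use the chain functions, random rotations and soft projection of \cite{CDHS}. Convex chains were inserted into non-convex ones in \cite{Zha}. Splitting a chain between agents goes back to \cite{AS}, and hiding coordinates in a maximum goes back to \cite{Nem}.

The difficulty here is that the Lipschitz constant must not grow with the number of convex blocks. We combine the blocks in a Euclidean norm, and use a flow argument to show that this creates no early stationary point. The notation below is local to this section and Appendices \ref{app:flow} and \ref{app:embed}.

\subsection{Key Lemmas}

Fix integers $M,m\ge1$, and put $S=M(m+1)$, $\delta=1/(4m)$ and $\kappa=1/(100\sqrt M)$. A vector $z\in\RR^S$ has coordinates $z_{ij}$, with block $1\le i\le M$ and position $0\le j\le m$. We number them $1,\dots,S$ lexicographically. Let $\omega_0=\omega_m=1$, and $\omega_j=m^{-1/2}$ otherwise, so that $\sum_j\omega_j^2\le3$. Define the \emph{levels} $\ell_{ij}=z_{ij}/\omega_j$. Write $a_i=\ell_{i0}$ and $b_i=\ell_{im}$, and set $b_0=1$.

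Let $\varphi(t)=\int_0^t\min\{t'_+,1\}\,dt'$. Let $\psi$ be smooth and nondecreasing, equal to $0$ on $(-\infty,\frac12]$ and to $1$ on $[1,\infty)$. Consecutive blocks are joined by the \emph{gate}
\[
\Gamma(z)=\sum_{i=1}^M\big[\varphi(4\psi(b_{i-1})-1-a_i)-4\psi(b_{i-1})\big].
\]
Its terms use disjoint coordinates, so $\Gamma$ is $C$-smooth. Also $\Gamma(0)\le0$ and $\Gamma\ge-4M$. Since $0\le\varphi'\le1$, all partial derivatives of $\Gamma$ are nonpositive. A partial derivative is zero if the level of its coordinate exceeds $3$.

Inside the blocks we use one of three convex \emph{links}. For $j\ge1$, let $r_{ij}=(\ell_{i,j-1}-\ell_{ij}-\delta)_+$. Collect these in $r_{\rm odd}$ and $r_{\rm even}$ according to the parity of the number of coordinate $(i,j)$. Define
\begin{gather*}
Q_1=\sqrt m\,\big(\|r_{\rm odd}\|+\|r_{\rm even}\|\big),\qquad
Q_2=\Big(\sum_{i}\max_{1\le j\le m}(a_i-\ell_{ij}-j\delta)_+^2\Big)^{1/2},\\
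Q_3=\frac1m\sum_{i,j}\varphi(mr_{ij}).
\end{gather*}
All three are nonnegative and vanish at $0$. Residuals of equal parity use disjoint pairs of coordinates. So each half of $Q_1$ is $\sqrt2\,m$-Lipschitz, and each half of $Q_3$ is $2m^2$-smooth. The link $Q_2$ is $\sqrt{2m}$-Lipschitz.

A \emph{term} is a summand of $\Gamma$, a residual $r_{ij}$, or an entry of a maximum in $Q_2$. Its \emph{head} is the highest-numbered coordinate that it involves. Call a coordinate \emph{silent} if its level is less than $\delta/4$ in absolute value.

\begin{Lemma}[Chain Property]\label{lem:chain}
Suppose all coordinates numbered above $k$ are silent at $z$. Then deleting the terms with head at least $k+2$ leaves $\Gamma$, the links, and their odd and even halves unchanged near $z$.
\end{Lemma}
\begin{proof}
Silence is an open condition, and a term with two silent coordinates vanishes. This covers all deleted terms, except entries of $Q_2$ in a block where $a_i$ has number at most $k$. That block contains coordinate $k+1$. Its entry dominates every later one, because the offsets differ by at least $\delta$ and silent levels differ by less than $\delta/2$.
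\end{proof}

\begin{Lemma}[No Early Stationary Point]\label{lem:flow}
Let $Q\in\{Q_1,Q_2,Q_3\}$. If $b_M<1$, every subgradient of $\Gamma+Q+\frac\kappa2\|\cdot\|^2$ at $z$ has norm greater than $1/5$.
\end{Lemma}

Let $O\in\RR^{p\times S}$ have orthonormal columns $o_1,\dots,o_S$. Define
\[
\pi(y)=\frac{y}{\sqrt{1+\|y\|^2/R^2}},\qquad
F^O(y)=(\Gamma+Q)(O^\top\pi(y))+\frac\kappa2\|y\|^2 .
\]

\begin{Lemma}[Embedding]\label{lem:embed}
There is $R$, depending only on $M$ and $m$, for which the following hold.
\begin{enumerate}
\item For $\Gamma$, the links and their halves, composition with $O^\top\pi$ does not increase Lipschitz constants. It increases smoothness constants by at most $1$, and makes convex functions $1$-weakly convex.
\item If $\ip{o_S}{\pi(y)}<1$, every subgradient of $F^O$ at $y$ has norm at least $1/6$.
\end{enumerate}
\end{Lemma}

\subsection{Proof of Theorem \ref{thm:low}}

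$\bullet$ {\bf Instances.} Take $y^0=0$. Let $\mathcal A,\mathcal B$ be the two distant sets, and draw $O$ uniformly. Every agent holds $\frac\kappa2\|y\|^2$. For $Q_1$ and $Q_3$, each agent in $\mathcal A$ also holds the half of $\Gamma+Q$ with odd heads, multiplied by $N/|\mathcal A|\le4$. Each agent in $\mathcal B$ holds the even half, multiplied by $N/|\mathcal B|$. For $Q_2$, every agent holds all of $\Gamma+Q_2$.

These pieces are composed with $O^\top\pi$, so the average cost is $F^O$. The pieces from $Q_1$ or $Q_2$ form $h_n$, and the rest forms $s_n$. The oracle returns $\nabla s_n(y)$ and the least-norm element of $\partial h_n(y)$. Both depend only on the costs near $y$.

$\bullet$ {\bf One direction is revealed per phase.} For $Q_1$ and $Q_3$, a phase consists of $D$ consecutive rounds. For $Q_2$, it consists of one call by each agent, or of a whole round if the algorithm is a mini-batch algorithm. Suppose there are fewer than $S$ phases.

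Fix the algorithm's random seed. Consider a simulated run in which, during phase $k$, the oracles delete all terms with head above $k$. By induction, all states at the end of phase $k$ depend only on $o_1,\dots,o_k$. For $Q_2$, the queries of phase $k$ depend only on $o_1,\dots,o_{k-1}$. For $Q_1$ and $Q_3$, the same is true for the set that does not own head $k$. Indeed, no message sent by the owners during the phase arrives before that set's last call of the phase.

If a point $y$ depends only on $o_1,\dots,o_{k'}$, rotational invariance gives
\[
\EE\ip{o_i}{\pi(y)}^2\le R^2/(p-S)\qquad\text{for all }i>k'.
\]
Apply Chebyshev's inequality to these coordinates for all $NET$ queries and $N$ outputs. For large $p$, they are all silent with probability at least $1/2$.

On this event, Lemma \ref{lem:chain} shows that every simulated answer is the true answer. We apply it with $k-1$ to queries that depend only on $o_1,\dots,o_{k-1}$. For $Q_1$ and $Q_3$, we apply it with $k$ to the owners of head $k$, who have no term with head $k+1$. So the two runs coincide, and coordinate $S$ is silent at every output. Since $\pi$ is $1$-Lipschitz, Lemma \ref{lem:embed} shows that all subgradients of $F^O$ within distance $1/2$ of an output have norm at least $1/6$.

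$\bullet$ {\bf Scaling.} Replace $f_n(y)$ by $(\epsilon^2/\mu)f_n(\mu y/\epsilon)$, where $\mu=\rho/C_1$ and $C_1\ge1$ is a large absolute constant. Choose
\[
M=\Big\lfloor\frac{\mu\Delta}{4\epsilon^2}\Big\rfloor,\qquad
m=\Big\lfloor\frac G{6\epsilon}\Big\rfloor,\quad \Big\lfloor\frac{G^2}{2\epsilon^2}\Big\rfloor,\quad \Big\lfloor\sqrt{L/\rho}\Big\rfloor
\quad\text{for }Q_1,Q_2,Q_3,\text{ respectively}.
\]
If $M,m\ge1$, the bounds on $\Gamma$ and the links, together with Lemma \ref{lem:embed}, give Assumptions \ref{a3} to \ref{a5}.

On the event above, let $x$ be an output. Either $\|x-\hat x\|\ge\epsilon/(2\mu)$, or every subgradient at $\hat x$ has norm at least $\epsilon/6$. In both cases, \eqref{moreau} gives $\|\nabla F_\rho(x)\|\ge\epsilon/6$. Averaging over the seed and over $O$, some fixed $O$ has $\EE\,\gap\ge\epsilon^2/72$.

There are fewer than $S$ phases if $T/D\le Mm$ for $Q_1$ and $Q_3$, or if $ET\le Mm$ for $Q_2$. Hence the three links allow $\epsilon^2$ to equal a small constant times
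\[
\min\Big\{\rho\Delta,G^2,\Big(\frac{D\rho\Delta G}T\Big)^{2/3}\Big\},\quad
\min\Big\{\rho\Delta,G^2,\sqrt{\frac{\rho\Delta G^2}{ET}}\Big\},\quad
\min\Big\{\rho\Delta,\frac{D\sqrt{L\rho}\,\Delta}T\Big\},
\]
respectively. For mini-batch algorithms, $E$ is replaced by $1$ in the second expression. In either of the first two expressions, if $G^2$ is smaller than the last entry, then that entry is at most $D\rho\Delta/T$. The third expression covers this case, so $G^2$ can be dropped.

$\bullet$ {\bf Noise term.} We use \cite[Theorem 3]{Arj}. For $\epsilon^2\le c\rho\Delta$ and a sufficiently large dimension, it states the following. Every randomized algorithm needs $c\rho\Delta\sigma^2/\epsilon^4$ calls to achieve $\EE\|\nabla F\|\le\epsilon$ on all $\rho$-smooth functions with gap at most $\Delta$ and unbiased gradients of variance at most $\sigma^2$.

Take $s_n=F$ and $h_n=0$. One machine can simulate the network with $NET$ calls and return a random agent's output. By \eqref{equiv}, this gives the lower bound $c\min\{\rho\Delta,\sqrt{\rho\Delta\sigma^2/(NET)}\}$. Taking the largest of the four bounds proves the theorem. \hfill$\blacksquare$

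\section{Extension to Full Linear Speedup in Fixed Dimension}\label{sec:ext}

By Theorem \ref{thm:low}, a dimension-free bound cannot in general divide $G^2$ by $N$. Randomized smoothing \cite{DBW,Sca18} does so, at the cost of a factor $p^{1/4}$ in the last term of \eqref{rate}. The resulting rate is therefore of the form in \cite{GC} even for fully non-smooth losses.

\begin{Theorem}\label{thm:ext}
Under the assumptions of Theorem \ref{thm:up}, with $G>0$, there is a $T$-round algorithm whose outputs satisfy
\begin{align*}
\frac1N\sum_n\EE\|\nabla F_{2\rho}(x_n)\|^2\le C\Big[&\sqrt{\frac{\rho\Delta(\sigma^2+G^2)}{NET}}+\frac{\tau\sqrt{L\rho}\,\Delta}T\\
&+\Big(\frac{p^{1/4}\tau\rho\Delta G}T\Big)^{2/3}+\theta^2(\zeta^2+G^2)\Big].
\end{align*}
For fixed $\rho,L,\Delta,\sigma,G,\zeta$, this is $O(1/\sqrt{NET})$ when $NE\le (T/(p\tau^4))^{1/3}$.
\end{Theorem}
\begin{proof}
Let $a=(p^{1/4}\tau\rho\Delta G/T)^{2/3}$. If $a\ge\rho\Delta$ or $T=1$, return $y^0$, for which $\|\nabla F_{2\rho}(y^0)\|^2\le16\rho\Delta$.

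Otherwise, let $r=a/(\rho G)$ and $h_n^r(y)=\EE h_n(y+r\omega)$, with $\omega$ uniform on the unit ball. Then $|h_n^r-h_n|\le Gr$, and $\nabla h_n^r(y)=\EE\nabla h_n(y+r\omega)$ is $C\sqrt p\,G/r$-Lipschitz \cite{LZJ}. Averaging preserves weak convexity.

Apply Theorem \ref{thm:up} to the smooth costs $s_n+h_n^r$, with no non-smooth part. The parameters $(\rho,L,\Delta,\sigma^2,\zeta)$ become
\[
\big(2\rho,\ \ 2L+C\sqrt p\,G/r,\ \ 3\Delta,\ \ \sigma^2+G^2,\ \ \zeta+G\big).
\]
Each new gradient uses two independent calls, so we simulate one round by two. This proves the bound for the average smoothed cost $F^r$.

The problems defining $F_{2\rho}(x)$ and $F^r_{2\rho}(x)$ are $6\rho$-strongly convex and differ by at most $Gr$. Their minimizers are therefore within squared distance $Gr/(3\rho)$. Hence $\|\nabla F_{2\rho}-\nabla F^r_{2\rho}\|^2\le22a$, which completes the proof.
\end{proof}

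\section{Conclusion}\label{sec:con}

We have shown that the communication savings of local gradient tracking survive when agents hold private non-smooth weakly convex costs (Theorem \ref{thm:up}). The rate is optimal on standard graph families, and mini-batching cannot attain it (Theorem \ref{thm:low}). These results concern ALST rather than the original LSGT recursion, and the problem parameters are assumed known. ReLU networks are not weakly convex in general and are not covered. The optimal rate in a given finite dimension, and on every individual graph, is left open.

\appendix

\section{Proof of Lemma \ref{lem:local}}\label{app:local}

Let $\tilde h=h_n+\frac\rho2\|\cdot-x\|^2$, which is convex. Define
\begin{align*}
\Omega(w)&=\ip\chi w+\rho\|w-x\|^2+\tfrac b2\|w-w_0\|^2,\\
l_q(w)&=\tilde h(w_{q-1})+\ip{d^q+\rho(w_{q-1}-x)}{w-w_{q-1}}.
\end{align*}
The step \eqref{local} minimizes $l_q+\Omega+\frac{bB}2\|\cdot-w_{q-1}\|^2$. Put $t=\|w_q-w_{q-1}\|$. Strong convexity gives
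\[
(l_q+\Omega)(w_q)-(l_q+\Omega)(y)\le\frac{bB}2\|w_{q-1}-y\|^2-\frac{b(B+1)}2\|w_q-y\|^2-\frac{bB}2t^2 .
\]
We have $\EE l_q(y)\le\tilde h(y)$ and $\tilde h(w_q)\le l_q(w_q)+(G+\|d^q\|)t+\frac\rho2t^2$. Since $b\ge2\rho$,
\[
(G+\|d^q\|)t-\frac{bB-\rho}2t^2\le\frac{(G+\|d^q\|)^2}{bB}.
\]
With $\Theta=\tilde h+\Omega$ and $D_q=\EE\|w_q-y\|^2$, it follows that
\[
\EE\Theta(w_q)-\Theta(y)\le\frac{bB}2\Big(D_{q-1}-\Big(1+\frac1B\Big)D_q\Big)+\frac{4G^2}{bB}.
\]
Let $a=(1+1/B)^B\ge2$. The weights $(1+1/B)^{q-1}$ sum to $B(a-1)$. Averaging with these weights and using convexity gives
\[
\EE\Theta(u)-\Theta(y)\le\frac{b\,(D_0-aD_B)}{2(a-1)}+\frac{4G^2}{bB}.
\]
Since $\Theta=H+\ip\chi\cdot+\frac b2\|\cdot-w_0\|^2$, this is the claim with $\nu=a/(a-1)$. \hfill$\blacksquare$

\section{Proof of Lemma \ref{lem:epoch}}\label{app:epoch}

Drop the epoch index, and define
\[
\mathcal S(Y)=s(\bar y)+\frac\rho2\|Y-X\|^2,\qquad
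\mathcal H(Y)=\frac1N\sum_nh_n(y_n)+\frac{3\rho}2\|Y-X\|^2 .
\]
Then $\mathcal S$ is convex and $2L$-smooth, and $\mathcal H$ is $2\rho$-strongly convex. By \eqref{moreau}, we can choose $d_n^*\in\partial h_n(\hat x)$, measurably in $X$, with $\nabla s(\hat x)+\bar d^*+4\rho(\hat x-\bar x)=0$. Let $\Lambda^*$ have rows $\bar d^*-d_n^*+4\rho(x_n-\bar x)$. These rows sum to zero, and
\begin{equation}\label{dualsize}
\|\Lambda^*\|\le G+4\rho\|X-\hat X\|.
\end{equation}
Moreover, $0\in\nabla\mathcal S(\hat X)+\partial\mathcal H(\hat X)+\Lambda^*$. Therefore
\begin{equation}\label{growth}
\mathcal Q(Y):=(\mathcal S+\mathcal H)(Y)-(\mathcal S+\mathcal H)(\hat X)+\ip{\Lambda^*}{Y}\ge\rho\|Y-\hat X\|^2 .
\end{equation}

$\bullet$ {\bf One iteration.} Let $\Xi_k=U_k-Y_{k-1}$. Then $\tilde U_k-Z_k=k\Xi_k/A_k$ and $k^2/A_k\le2$. Use smoothness of $\mathcal S$ at $Z_k$, followed by convexity of $\mathcal S$ and $\mathcal H$, to obtain
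\begin{align}
A_k\mathcal Q(\tilde U_k)-A_{k-1}\mathcal Q(\tilde U_{k-1})
\le{}& k\big[\mathcal H(U_k)-\mathcal H(\hat X)+\ip{\nabla\mathcal S(Z_k)+\Lambda^*}{U_k-\hat X}\big]\notag\\
&+2L\|\Xi_k\|^2.\label{one}
\end{align}
Tracking preserves $\bar v_k=\bar g_k$. Let $\xi_k=\bar g_k-\frac1N\sum_n\nabla s_n((PZ_k)_n)$. Then
\[
\nabla\mathcal S(Z_k)+\Lambda^*=\chi_k+(\Lambda^*-\tilde\Lambda_k)-\one\xi_k^\top-\mathcal E_k,
\qquad \|\mathcal E_k\|\le\|V_k^\perp\|+\theta L\|Z_k^\perp\|.
\]
We bound the four contributions in turn.

$\bullet$ {\bf Local steps.} We have $\beta/k\ge\rho K/32\ge2\rho$. Applying Lemma \ref{lem:local} conditionally gives
\begin{align*}
&k\,\EE\big[\mathcal H(U_k)-\mathcal H(\hat X)+\ip{\chi_k}{U_k-\hat X}\big]\\
&\qquad\le\frac{\nu\beta}2\big(\en{Y_{k-1}-\hat X}^2-\en{Y_k-\hat X}^2\big)-\frac\beta2\en{\Xi_k}^2+\frac{4k^2G^2}{\beta B}.
\end{align*}

$\bullet$ {\bf Multipliers.} All multipliers lie in the subspace of matrices whose rows sum to zero. On this subspace, $\mathcal L=\mathrm{Id}-P$ has spectrum in $[\frac12,2]$. Use the inner product $\ip\cdot\cdot_*=\ip{\cdot}{\mathcal L^{-1}\cdot}$ there. Then
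\begin{align*}
k\ip{\Lambda^*-\tilde\Lambda_k}{U_k-\hat X}
&=\frac1\alpha\ip{\Lambda^*-\tilde\Lambda_k}{\Lambda_k-\Lambda_{k-1}}_*\\
&\le\frac1{2\alpha}\big(\|\Lambda^*-\Lambda_{k-1}\|_*^2-\|\Lambda^*-\Lambda_k\|_*^2+\|\Lambda_k-\tilde\Lambda_k\|_*^2\big).
\end{align*}
Since $\Lambda_k-\tilde\Lambda_k=\alpha k\mathcal L\Xi_k$, the last term contributes at most $\alpha K^2\|\Xi_k\|^2=\frac\beta{16}\|\Xi_k\|^2$.

$\bullet$ {\bf Noise.} Given the past, $\xi_k$ has mean zero and second moment at most $\sigma^2/(NB)$. Hence
\[
-k\,\EE\ip{\one\xi_k^\top}{U_k-\hat X}=-k\,\EE\ip{\one\xi_k^\top}{\Xi_k}\le\frac\beta{16}\en{\Xi_k}^2+\frac{4k^2\sigma^2}{\beta NB}.
\]

$\bullet$ {\bf Mixing error.} The matrix $Z_k$ is a convex combination of $Y_{k-1}$ and $U_1,\dots,U_{k-1}$. So $\en{Z_k^\perp}\le\en{Z_k-\hat X}\le R$, and
\[
-k\,\EE\ip{\mathcal E_k}{U_k-\hat X}\le k(e+\theta LR)R .
\]

$\bullet$ {\bf Summation.} For large $C_0$ we have $2L\le\beta/8$. The total coefficient of $\en{\Xi_k}^2$ is then at most $-\beta/4$. Sum \eqref{one} up to any $k\le K$, use \eqref{growth}, and divide by $\rho K^2$. This gives
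\[
\frac{A_k}{K^2}\en{\tilde U_k-\hat X}^2+\frac{\en{Y_k-\hat X}^2}{64}+\frac{\en{\Xi_k}^2}{128}\le\Upsilon,
\]
where
\[
\Upsilon=\frac{r^2}{32}+\frac{512\en{\Lambda^*}^2}{\rho^2K^2}+\frac{128v}{\rho^2KB}+\frac{eR+\theta LR^2}\rho .
\]
Consequently $(r^+)^2\le2\Upsilon$ and $R\le(8+\sqrt{128})\sqrt\Upsilon\le20\sqrt\Upsilon$.

It remains to bound $\Upsilon$. By \eqref{dualsize}, its second term is at most $r^2/32+1024G^2/(\rho K)^2$ once $K\ge725$. By \eqref{small}, $\theta LR^2/\rho\le\Upsilon/4$. Also $eR/\rho\le\Upsilon/4+400e^2/\rho^2$. Thus $\Upsilon\le r^2/8+C(\eta^2+e^2)/\rho^2$, and both claims follow. \hfill$\blacksquare$

\section{Proof of Lemma \ref{lem:track}}\label{app:track}

The very first iteration has $\en{V_1^\perp}\le\theta(\zeta+\sigma/\sqrt B)$. In any later iteration, let $Z^-$ be the value of $Z$ in the preceding iteration. Since $\|P\|=1$,
\[
\en{V_k^\perp}\le\theta\big(\en{V_{k-1}^\perp}+2\sigma/\sqrt B+L\en{Z_k-Z^-}\big).
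\]
For $k\ge2$ in epoch $j$, we have $\en{Z_k-Z^-}\le2R_j$. For $k=1$, both $Z_1=X^j$ and $Z^-$ are convex combinations of iterates of epoch $j-1$, so the bound is $2R_{j-1}$. With $e_{-1}=\zeta$ and $R_{-1}=0$, we obtain
\[
e_j\le\theta\big(e_j+e_{j-1}+2\sigma/\sqrt B+2LR_j+2LR_{j-1}\big).
\]
Square this inequality and sum over $j$. The terms $e_j^2$ with $j\ge0$ on the right are absorbed by \eqref{small}. \hfill$\blacksquare$

\section{Proof of Lemma \ref{lem:flow}}\label{app:flow}

View each term of $Q$ as an edge from a tail to its head. The tail is $(i,j-1)$ for $Q_1$ and $Q_3$, and $(i,0)$ for $Q_2$. By the convex chain rule, every subgradient of $Q$ has the form
\[
\sum_et_e\,\nabla\big(\ell_{{\rm tail}(e)}-\ell_{{\rm head}(e)}\big),\qquad t_e\ge0,
\]
where $t_e>0$ only if the tail level exceeds the head level by at least $\delta$.

Suppose that the full function has a subgradient $\xi$ with $\|\xi\|\le1/5$. Let $\xi_i$ be its $i$th block, and put $\phi_i=\sqrt3\|\xi_i\|+9\kappa$. Then
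\begin{equation}\label{phi}
\Big(\sum_i\phi_i^2\Big)^{1/2}\le\frac{\sqrt3}5+\frac9{100}<\frac12 .
\end{equation}

$\bullet$ {\bf Flow across a level.} Let $\mathrm{fl}_i(\vartheta)$ be the sum of $t_e$ over the edges of block $i$ with tail level above $\vartheta$ and head level at most $\vartheta$. We claim that $\mathrm{fl}_i(\vartheta)\le\phi_i$ for all $\vartheta$.

If $\vartheta\le3$, let $w$ have entry $\omega_j$ at each $(i,j)$ with $\ell_{ij}\le\vartheta$, and zero elsewhere. Then $\|w\|\le\sqrt3$. In $\ip\xi w$, the link contributes $-\mathrm{fl}_i(\vartheta)$, the gate contributes at most $0$, and the quadratic contributes at most $9\kappa$. This proves the claim in this case.

If $\vartheta>3$, support $w$ on the coordinates with $\ell_{ij}>\vartheta$ instead. Now the link contributes $+\mathrm{fl}_i(\vartheta)$, the gate contributes $0$, and the quadratic contribution is nonnegative. The claim follows again.

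$\bullet$ {\bf Every block has $a_i\le b_i+1$.} Taking $\vartheta$ equal to the head level shows that each edge of block $i$ has $t_e\le\phi_i$.

For $Q_1$, \eqref{phi} then gives $\sum_et_e^2<m/4$. If any residual were positive, its parity class would have $\sum_et_e^2=m$. So all residuals vanish, and $a_i-b_i\le m\delta=1/4$.

For $Q_2$, every edge of block $i$ with $t_e>0$ is counted in $\mathrm{fl}_i(a_i-\delta)$. If $Q_2$ were positive, the squares of these flows would sum to $1$, contradicting \eqref{phi}. So $Q_2=0$, and $a_i-b_i\le1/4$.

For $Q_3$, we have $t_e=\min\{mr_{ij},1\}<1/2$. Hence $a_i-b_i\le1/2+m\delta<1$.

$\bullet$ {\bf The first unfinished block.} Let $i\ge1$ be the first index with $b_i<1$. Then $\psi(b_{i-1})=1$ and $a_i<2$, so $\partial\Gamma/\partial a_i=-1$. Use the first vector $w$ above with $\vartheta=2$. Its support includes the coordinate $a_i$, so $\ip\xi w\le-1+6\kappa\le-0.94$. This contradicts $|\ip\xi w|\le\sqrt3/5$. \hfill$\blacksquare$

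\section{Proof of Lemma \ref{lem:embed}}\label{app:embed}

We have $\|\pi\|\le R$, and the Jacobian is
\[
\pi'(y)=\frac{\mathrm{Id}-\pi(y)\pi(y)^\top/R^2}{\sqrt{1+\|y\|^2/R^2}}.
\]
In every dimension, $\|\pi'\|\le1$ and $\pi'$ is $C/R$-Lipschitz. The functions in part 1, as well as $\Gamma+Q$, share a Lipschitz constant $\bar G\ge1$ that depends only on $M$ and $m$. So composition adds at most $C\bar G/R$ to a smoothness constant. It also makes a convex function $C\bar G/R$-weakly convex, and the subdifferential chain rule holds for such compositions \cite{DP}. This proves part 1 for large $R$.

Let $z=O^\top\pi(y)$. A subgradient of $F^O$ has the form $\xi=\pi'(y)Og+\kappa y$, where $g\in\partial(\Gamma+Q)(z)$. If $\|y\|\ge2\bar G/\kappa$, then $\|\xi\|\ge\bar G\ge1$. Otherwise, use
\[
\|\pi'(y)-\mathrm{Id}\|\le2\|y\|^2/R^2,\qquad \|\pi(y)-y\|\le\|y\|^3/R^2 .
\]
For large $R$, these give $\|O^\top\xi-(g+\kappa z)\|\le1/30$. Lemma \ref{lem:flow} now yields $\|\xi\|\ge1/5-1/30=1/6$. \hfill$\blacksquare$

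\end{document}
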